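# A SHORT PROOF OF NORM CONSTRAINED UNIVERSAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers of the MUON family measure a neural network by the operator norms of its weight matrices. The main theorem of *Unveiling Scaling Laws of PINNs under Non-Euclidean Geometry* states that ReLU³ networks of constant depth, width $O(N)$ and constant operator norm approximate $H^s$ functions in $L^2$ at the rate $N^{-s/d}$. Its proof builds tensor-product B-splines out of multiplication networks, and must then control the weights of every layer. We give a one-page proof with no splines, no multiplication networks and no matrix norm estimates. One extra layer of six neurons makes the weights of any ReLU³ network arbitrarily small without changing the function it computes. What remains is an unconstrained problem, solved by one explicit formula and the Poincaré inequality. The proof covers every integer $s\ge1$ and every norm budget $B>0$.

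## 1 INTRODUCTION

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual over a class of networks (Raissi et al., 2019). The optimizer helps determine this class: MUON with weight decay, for example, implicitly constrains the spectral norms of the weights (Chen et al., 2026). It therefore matters which functions can be approximated under such a constraint.

Anonymous (n.d., Theorem 1), called the *source paper* below, states that the Sobolev rate $N^{-s/d}$ is attained with a norm budget **independent of the width**. The argument given there handles accuracy and weight size within a single spline construction. This suggests a question:

*Can the norm constraint be removed once and for all, before any approximation takes place?*

We show that it can. After that step, arbitrarily large weights are available, and localizing a polynomial to a cube takes only dominated convergence. Table 1 compares the two proofs.

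| Task | Source paper | This paper |
|---|---|---|
| Error estimate | Spline quasi-interpolation theorem | Poincaré inequality on a cube |
| Localization | B-splines on extended knot sequences | A penalty inside the activation |
| Several variables | Tree of multiplication networks | Powers of affine functions |
| Norm bound | Inspection of the layers | One identity, valid for every network |
| Smoothness covered by the argument | $s\le4$ | Every $s\ge1$ |

Table 1: Ingredients of the two proofs of Theorem 1.

### 1.1 RELATED WORKS

**Spline Constructions** Emulating splines by networks goes back to Mhaskar (1993). The source paper follows the ReLU³ construction of Lu et al. (2021). Belomestny et al. (2022) realize splines of arbitrary order by ReLU² networks with entrywise bounded weights. These proofs need both spline approximation theory and subnetworks for products.

**Local Polynomials** Petersen & Voigtlaender (2018) obtain $L^p$ rates for ReLU networks by cutting off local polynomials. Liu et al. (2026) treat smooth activations by multiplying monomials with piecewise constants. We use the same local strategy. Our cutoff is a cubic version of the ReLU gate of Kohler & Langer (2021). We represent polynomials by iterating the activation on affine functions, as He et al. (2023) do. Placing the gate inside this iteration removes the need for products. The local error bound is the Bramble–Hilbert lemma, proved by matching averages as in Verfürth (1999).

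**Weight Size and Norm Constraints** For ReLU networks, large weights can be exchanged for extra depth or width (Perekrestenko et al., 2018; Nagler, 2026). In the norm constrained ReLU bounds of Jiao et al. (2022) and Li & Yang (2026), the budget grows with the accuracy. Xu & Wang (2018) point out that weight norms can fail to control capacity when biases are free.

The closest precedent for our Lemma 1 is He et al. (2023). They shrink hidden weights by homogeneity at the price of a large output layer. Separately, they write the identity map as a combination of shifted powers. Our addition is that a large shift in this identity makes the output layer small too.

### 1.2 Contribution

- We show that **every ReLU³ network meets every positive norm budget after one layer is added** (Lemma 1).
- We deduce the approximation theorem (Theorem 1). Appendix A.1 contains the whole proof, including that of the lemma.
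- We add two complements that this proof does not use: a version with bounded biases (Proposition 1), and a condensed proof of the source paper's gradient bound (Theorem 2).

**Notations.** We write $\sigma(t)=\max\{t,0\}^3$, applied entrywise, and $\sigma^{\circ j}$ for its $j$-fold composition. For $y\in\mathbb R^m$, let $\|y\|_{\rm RMS}=\|y\|_2/\sqrt m$. The operator norm from a norm $a$ to a norm $b$ is $\|\cdot\|_{a\to b}$. The array of all partial derivatives of order $s$ is $\nabla^su$. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and $s$.

## 2 Overview of Norm Constrained Networks

A network of depth $K\ge2$ and width $m$ computes $f(x)=z^K$, where

$$z^1=W_1x+b_1,\qquad z^i=W_i\,\sigma(z^{i-1})+b_i\quad(2\le i\le K).\tag{1}$$

Here $x\in\mathbb R^d$, $z^1,\dots,z^{K-1}\in\mathbb R^m$ and $z^K\in\mathbb R$. Narrower layers are padded with zeros. The class $\mathcal F(K,m,B)$ consists of the functions that have such a representation with

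$$\|W_{1:K}\|_{\rm block}:=\|W_1\|_{1\to{\rm RMS}}+\sum_{i=2}^{K-1}\|W_i\|_{{\rm RMS}\to{\rm RMS}}+\|W_K\|_{{\rm RMS}\to\infty}\le B.$$

This is the class $\mathcal F_{\mathrm{ReLU}^3}(K,m,B)$ of the source paper, in which biases are unrestricted.

For a domain $\Omega\subseteq[0,1]^d$, the space $H^s(\Omega)$ consists of restrictions of functions in $H^s(\mathbb R^d)$, normed by the infimum over extensions. If $\Omega$ is Lipschitz, this is the usual space defined by weak derivatives, with an equivalent norm (Stein, 1970, Chapter VI). The source paper assumes a regular boundary in its Section 2. Some such convention is necessary, as Appendix B.2 shows.

### 2.1 WEIGHT SIZE ISSUE

On a mesh of size $1/n$, the formula for a cubic B-spline in terms of $\sigma$ has coefficients of order $n^3$. In addition, $\|W_K\|_{{\rm RMS}\to\infty}=\sqrt m\,\|W_K\|_2$. Sparse connectivity, on which the last step of the source proof rests, therefore does not by itself give $B=O(1)$. The spline estimate used there also requires $s\le4$. Neither difficulty arises below.

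## 3 METHODOLOGY

Since $\sigma$ is positively homogeneous, we can shrink all weights of a network and adjust its biases so that the output $f$ becomes $\delta f$ for some small $\delta>0$. To recover $f$, we use the second difference of the cube:

$$(t+h)^3-2t^3+(t-h)^3=6h^2t.$$

Because $t^3=\sigma(t)-\sigma(-t)$, the left side is a layer of six neurons. Explicitly, for all real $t$ and $h$,

$$w^\top\sigma(te+h\beta)=6h^2t,\tag{2}$$

where

$$e=(1,1,1,-1,-1,-1)^\top,\quad \beta=(1,0,-1,-1,0,1)^\top,\quad w=(1,-2,1,-1,2,-1)^\top.$$

The gain $6h^2$ can be as large as we like, while **$h$ appears only in the bias**.

**Difference with the spline construction.** A B-spline achieves compact support through exact cancellation among truncated powers. We instead subtract, inside $\sigma$, a large multiple of a function that vanishes precisely on a given cube. This switches the neuron off away from the cube. By (2), the size of the multiple never needs to be estimated.

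## 4 WHY DOES THE NORM CONSTRAINT COST ONLY ONE LAYER?

Shrinking and then amplifying gives an exact statement about arbitrary networks.

**Lemma 1** (Removing the Constraint). *Let $f$ be computed by a network (1) of depth $K$ and width $m\ge6$, with arbitrary weights. Then $f\in\mathcal F(K+1,m,B)$ for every $B>0$.*

This reduces the main theorem to approximation with no constraint on the weights.

**Theorem 1** (Norm Constrained Universal Approximation). *Let $d,s\ge1$ be integers and let $\Omega\subseteq[0,1]^d$ be a domain. Given $B>0$, $N\ge1$ and $u^*\in H^s(\Omega)$, there is $u_{\rm DNN}\in\mathcal F(K,m,B)$ with $K=2+\max\{2,\lceil\log_3s\rceil\}$ and $m=O(N)$ such that*

$$\|u_{\rm DNN}-u^*\|_{L^2(\Omega)}\lesssim N^{-s/d}\,\|u^*\|_{H^s(\Omega)}.\tag{3}$$

**Remark 1.** *Taking $B=1$ gives Theorem 1 of the source paper. The depth here is independent of $d$, and the budget is independent of $u^*$.*

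**Are Large Biases Essential?** They are not. The scaled MUON optimizer measures biases in the RMS norm, and a constant number of further layers bounds that norm as well.

**Proposition 1** (Bounded Biases). *If $\|u^*\|_{H^s(\Omega)}\le1$, then (3) is attained by a network of depth $O(1)$, width $O(N)$ and block norm $O(1)$ whose bias vectors all have RMS norm at most $3$.*

**What About the Gradient?** The source paper's second theorem is a separate estimate for activations with bounded derivatives. We keep its key inequality for entrywise products and replace its case analysis by a single induction.

**Theorem 2** (Gradient Bound). *Let $\phi$ be twice differentiable, with $\phi(0)=0$ and $\phi',\phi''$ bounded. Let $J:\mathbb R\times\mathbb R^d\to\mathbb R$ be differentiable with bounded gradient. With matrices shaped as in (1), put $y^0=x$, $y^i=\phi(W_iy^{i-1})$ and $F(W_{1:K})=J(y^K,\nabla_xy^K)$. Suppose that*

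$$\|x\|_2,\quad\|W_1\|_{2\to{\rm RMS}},\quad\|W_i\|_{{\rm RMS}\to{\rm RMS}}\ \ (1<i<K),\quad\|W_K\|_{{\rm RMS}\to\infty}$$

*are all at most $C$. Then $\nabla F$ has dual block norm $O(\sqrt m)$. The constant depends only on $d,K,C$ and the bounds on $\phi',\phi'',\nabla J$.*

## 5 CONCLUSION

Norm constrained universal approximation follows from piecewise polynomial approximation and the second difference of $t^3$. The proof also shows where the width-independent budget comes from. Lemma 1 works for any matrix norms, including the Frobenius norm, so the cause is the superlinear growth of the activation. For a Lipschitz activation, bounded depth and block norm would bound the Lipschitz constant of the network, and the lemma would fail.

## REFERENCES

Anonymous. Unveiling scaling laws of PINNs under non-Euclidean geometry. Manuscript, n.d.

D. Belomestny, A. Naumov, N. Puchkin, and S. Samsonov. Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations. arXiv:2206.09527, 2022.

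L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. *Transactions on Machine Learning Research*, 2026.

J. He, T. Mao, and J. Xu. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.

Y. Jiao, Y. Wang, and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418, 2022.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, 49, 2021.

X. Li and Y. Yang. Error bounds in Sobolev norms for approximations with norm constrained ReLU neural networks. arXiv:2609.19937, 2026.

Y. Liu, Z. Wang, L. Wu, and S. Zhang. Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691, 2026.

Y. Lu, H. Chen, J. Lu, L. Ying, and J. Blanchet. Machine learning for elliptic PDEs: Fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897, 2021.

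H. N. Mhaskar. Approximation properties of a multilayered feedforward artificial neural network. *Advances in Computational Mathematics*, 1, 1993.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

D. Perekrestenko, P. Grohs, D. Elbrächter, and H. Bölcskei. The universal approximation power of finite-width deep ReLU networks. arXiv:1806.01528, 2018.

P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108, 2018.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *Journal of Computational Physics*, 378, 2019.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

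R. Verfürth. A note on polynomial approximation in Sobolev spaces. *Mathematical Modelling and Numerical Analysis*, 33, 1999.

Y. Xu and X. Wang. Understanding weight normalized deep neural networks with rectified linear units. arXiv:1810.01877, 2018.

# A PROOF OF THE THEOREMS

## A.1 NORM CONSTRAINED APPROXIMATION

### A.1.1 PRELIMINARIES

We use the Poincaré inequality: if $Q$ is a cube of side $a$ and $g\in H^1(Q)$ has mean zero, then $\|g\|_{L^2(Q)}\le a\|\nabla g\|_{L^2(Q)}$. It follows by expanding $g$ in a cosine series.

*Proof of Lemma 1.* For $\varepsilon>0$, put $\delta_1=\varepsilon$ and $\delta_i=\varepsilon\delta_{i-1}^3$. Replace each $(W_i,b_i)$ by $(\varepsilon W_i,\delta_ib_i)$. Since $\sigma(\lambda t)=\lambda^3\sigma(t)$ for $\lambda>0$, each $z^i$ becomes $\delta_iz^i$. The output becomes $\delta f$, where $\delta=\delta_K$. By (2), for any $h>0$,

$$f=\frac{w^\top}{6h^2\delta}\;\sigma(\delta f\,e+h\beta).$$

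The right side is a network of depth $K+1$ and width $m$, with weight matrices

$$\varepsilon W_1,\ \dots,\ \varepsilon W_{K-1},\quad\varepsilon\,eW_K,\quad\frac{w^\top}{6h^2\delta}.$$

Choose $\varepsilon$ so small that the norms of the first $K$ matrices sum to at most $B/2$. Then choose $h$ so large that the last has norm at most $B/2$. $\square$

### A.1.2 PROOF OF THEOREM 1

We may assume $u^*\ne0$. Take an extension $u$ with $\|u\|_{H^s(\mathbb R^d)}\le2\|u^*\|_{H^s(\Omega)}$. Let $n=\lceil N^{1/d}\rceil$, and divide $[0,1]^d$ into $n^d\le2^dN$ closed cubes $Q$ of side $1/n$. Put $L=\max\{2,\lceil\log_3s\rceil\}$ and $D=3^L\ge s$.

**Step 1 (Local polynomials).** For each $Q$, choose a polynomial $p_Q$ of degree less than $s$ such that $\partial^\alpha(u-p_Q)$ has mean zero on $Q$ for all $|\alpha|<s$. These conditions determine the coefficients successively, from the top degree down. Applying the Poincaré inequality $s$ times gives

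$$\|u-p_Q\|_{L^2(Q)}\le n^{-s}\|\nabla^su\|_{L^2(Q)}.$$

Squaring and summing over $Q$, we find that $v=\sum_Q\mathbf 1_Q\,p_Q$ satisfies

$$\|u-v\|_{L^2([0,1]^d)}\lesssim N^{-s/d}\|u^*\|_{H^s(\Omega)}.\tag{4}$$

**Step 2 (Powers of affine functions).** The powers $(1+a\cdot x)^D$ with $a\in[0,1]^d$ span the polynomials of degree at most $D$. Indeed, suppose a linear functional $\Lambda$ annihilates them. Then the polynomial $a\mapsto\Lambda\big((1+a\cdot x)^D\big)$ vanishes on $[0,1]^d$, hence identically. Its coefficients are positive multiples of the numbers $\Lambda(x^\alpha)$, $|\alpha|\le D$, so $\Lambda=0$.

Fix a basis $\ell_1^D,\dots,\ell_r^D$ of such powers, depending only on $d$ and $s$, and write $p_Q=\sum_kc_{Q,k}\,\ell_k^D$. Each affine function $\ell_k$ is positive on $[0,1]^d$.

**Step 3 (The network).** For $Q=\prod_j[q_j,q_j+1/n]$, the function

$$\rho_Q(x)=\sum_{j=1}^d\big[\sigma(q_j-x_j)+\sigma(x_j-q_j-1/n)\big]$$

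is zero on $Q$ and positive elsewhere. For $M>0$, define

$$f_M=\sum_{Q,k}c_{Q,k}\,g_{Q,k},\qquad g_{Q,k}=\sigma^{\circ(L-1)}\big(\sigma(\ell_k)-M\rho_Q\big).\tag{5}$$

This is a network of depth $L+1$ and width $m=(r+2d)n^d=O(N)$. Its first hidden layer computes the $\sigma(\ell_k)$ and the terms of the $\rho_Q$. Each later hidden layer has one neuron per pair $(Q,k)$. Since $m\ge r>D\ge9$, Lemma 1 gives $f_M\in\mathcal F(L+2,m,B)$ for every $M$.

On $[0,1]^d$ we have $0\le g_{Q,k}\le\ell_k^D$, with $g_{Q,k}=\ell_k^D$ on $Q$. At any point outside $Q$, we have $g_{Q,k}=0$ once $M$ is large enough. By dominated convergence, $f_M\to v$ in $L^2([0,1]^d)$ as $M\to\infty$. By (4), $u_{\rm DNN}=f_M$ satisfies (3) for large $M$. $\square$

## A.2 PROOF OF THE GRADIENT BOUND

*Proof of Theorem 2.* Constants here have the dependence stated in the theorem. Measure inputs in $\ell_2$, hidden vectors in RMS, and scalars by absolute value. Fix a unit vector $\xi\in\mathbb R^d$ and a direction $\Delta_{1:K}$ of block norm at most $1$. All $W_i$ and $\Delta_i$ then have operator norm $O(1)$, since $\|\Delta_1\|_{2\to{\rm RMS}}\le\sqrt d$.

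Run the network with weights $W+t\Delta$ on the input $x+\tau\xi$. Let subscripts $t,\tau$ denote derivatives at $t=\tau=0$. We claim that every intermediate vector $y$ satisfies

$$\|y\|,\ \|y_t\|,\ \|y_\tau\|=O(1),\qquad\|y_{\tau t}\|=O(\sqrt m).$$

This holds for the input. A linear step $z=(W_i+t\Delta_i)y$ preserves it, because

$$z_t=\Delta_iy+W_iy_t,\qquad z_\tau=W_iy_\tau,\qquad z_{\tau t}=\Delta_iy_\tau+W_iy_{\tau t}.$$

An activation step $y=\phi(z)$ preserves the first three bounds, because $\phi(0)=0$ and $\phi'$ is bounded. It preserves the fourth because, with $\odot$ the entrywise product,

$$y_{\tau t}=\phi''(z)\odot z_t\odot z_\tau+\phi'(z)\odot z_{\tau t},\qquad\|z_t\odot z_\tau\|\le\sqrt m\,\|z_t\|\,\|z_\tau\|.$$

The claim follows by induction. Since $\xi$ was arbitrary, the derivative of $(y^K,\nabla_xy^K)$ in the direction $\Delta$ is $O(\sqrt m)$. As $\nabla J$ is bounded, $|\langle\nabla F,\Delta\rangle|=O(\sqrt m)$. Take the supremum over $\Delta$. $\square$

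# B ADDITIONAL DETAILS ON THE HYPOTHESES

## B.1 BOUNDED BIASES

*Proof of Proposition 1.* By scaling the output layer, we may assume $\|u^*\|_{H^s(\Omega)}=1$. We show that parameters of polynomial size suffice in (5), and then apply (2) repeatedly with $h=\sqrt m$.

**Size of the parameters.** Write $p_Q(x)=P(n(x-q))$, where $q=(q_1,\dots,q_d)$. By (4),

$$\|P\|_{L^2([0,1]^d)}=n^{d/2}\|p_Q\|_{L^2(Q)}\lesssim n^{d/2}.$$

All norms on polynomials of degree at most $D$ are equivalent, so the coefficients of $P$ are $O(n^{d/2})$. Hence those of $p_Q$, and the $c_{Q,k}$, are $O(n^{d/2+s})$.

On $[0,1]^d$ we have $\ell_k\le1+d$ and $\rho_Q(x)\ge\operatorname{dist}_\infty(x,Q)^3$. Thus $g_{Q,k}-\mathbf 1_Q\ell_k^D$ is $O(1)$ there, and it vanishes unless $0<\operatorname{dist}_\infty(x,Q)<(1+d)M^{-1/3}$. This part of the unit cube has measure $O(M^{-1/3})$. Summing over $Q$ and $k$ gives

$$\|f_M-v\|_{L^2([0,1]^d)}\lesssim n^{3d/2+s}M^{-1/6}.$$

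So $M=n^{9d+12s}$ suffices for (3). All weights and biases of $f_M$ are then at most $m^A$ in absolute value, for some positive integer $A=O(1)$.

**Repeated amplification.** Shrink $f_M$ as in Lemma 1 with $\varepsilon=m^{-A-2}$. The output becomes $\delta f_M$, where $\delta=\varepsilon^{(3^{L+1}-1)/2}$. With $R=(A+2)3^{L+1}=O(1)$, we have $\delta\ge m^{-R/2}$. Pass this output through $R$ successive copies of (2) with $h=\sqrt m$. Each multiplies it by $6m$, so dividing the output layer by $(6m)^R\delta$ recovers $f_M$.

The resulting network has depth $L+1+R$. Its first $L+1$ matrices have norm at most $1$, by the choice of $\varepsilon$. The next $R-1$ equal $ew^\top$ and have norm $\sqrt{72}$. The last has norm $\sqrt{12m}/((6m)^R\delta)\le1$. Finally, the shrunken biases have entries of size at most $1$, and each added bias $\sqrt m\,\beta$ has RMS norm $2$ in $\mathbb R^m$. $\square$

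## B.2 THE DOMAIN

Suppose $H^s(\Omega)$ were defined by weak derivatives on an arbitrary connected open set. Then (3) would be false at any fixed depth, even with no norm constraint.

To see this, let $I_j=(1/\log(j+1),\,1/\log j)$ for $j\ge3$, and consider the comb

$$\Omega=\big((0,1)\times(0,\tfrac13)\big)\cup\bigcup_{j\ge3}\big(I_j\times(0,1)\big).$$

Take a smooth $\chi$ that is $0$ on $[0,\frac12]$ and $1$ on $[\frac23,1]$. Put $u^*=(-1)^j\chi(x_2)$ on $I_j\times(0,1)$, and $u^*=0$ elsewhere in $\Omega$. This function is smooth in $\Omega$, and each of its derivatives is bounded.

On a horizontal line, a network $f$ of depth $K$ and width $m$ is piecewise polynomial of degree at most $3^K$. Each layer cuts each existing piece at no more than $3^Km$ points. Hence at most $T=(1+3^Km)^K$ points divide the line into intervals on each of which $f\ge0$ or $f\le0$.

All but at most $T$ of the pairs $(I_{2j},I_{2j+1})$, $j\ge2$, lie within a single such interval. For $\frac23<x_2<1$, we have $|f-u^*|\ge1$ on one member of each of those pairs. The lengths $|I_j|$ decrease, so

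$$\|f-u^*\|_{L^2(\Omega)}^2\ge\frac13\sum_{j\ge T+2}|I_{2j+1}|\ge\frac1{6\log(2T+5)}.$$

For fixed $K$, this rules out every algebraic rate in $m$.
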